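# How Much Can a Dynamic ε Help? Tight Limits for Learned Indexes under I.I.D. Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A piece-wise linear learned index may use one error bound ε for all segments, or a different bound for each. D. Chen et al. (2023) showed experimentally that varying ε improves the trade-off between size and mean absolute error (MAE). We determine, up to universal constants, how large the improvement can be when key gaps are positive and i.i.d., with no moment assumptions.

Compare any index with N segments against the fixed-ε PGM index with (1+δ)N segments, where 0 < δ ≤ 1. Except with probability exponentially small in δN, the *maximum* error of PGM is at most O(δ⁻²) times the competitor's *mean* error. It is also at most O(δ^(−3/2)) times the competitor's mean error bound. A two-valued gap distribution shows that both exponents are optimal. With a constant factor more segments, the maximum error of PGM is no larger than the competitor's error at 99% of the keys. For data made of several i.i.d. localities, one ε per locality gives the corresponding average guarantees with an additive overhead in size. Our constants are very large, so the results concern orders of growth.

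## 1 Introduction

A learned index predicts the position of a key in a sorted array and corrects the prediction by a local search (Kraska et al., 2018). FITing-Tree (Galakatos et al., 2019) and PGM (Ferragina & Vinciguerra, 2020) predict with linear segments, all of which obey the same error bound ε. D. Chen et al. (2023) replace this constant by an *ε-learner*, which looks ahead in the data and picks a bound for each segment. They report average reductions of 15% to 23% in the area under the size–MAE curve, and derive their learner from a model with i.i.d. key gaps.

It is natural to ask how much more a better learner could achieve. Their analysis does not say, because it concerns one segment of one algorithm, MET. A stronger learner could inspect the whole dataset and exploit its random fluctuations. It could also accept large errors at a few keys, which a fixed ε forbids.

In this paper, we bound the advantage of all such learners by comparing fixed ε with *every* piece-wise linear index. Our contributions are as follows.

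- **Tight limits at nearly equal size.** For any distribution of positive i.i.d. gaps, with high probability, a δ fraction of extra segments brings a fixed ε within O(δ⁻²) of the best MAE. It also brings it within O(δ^(−3/2)) of the best mean error bound (Theorem 1). Both exponents are attained (Theorem 3). The same statements hold for logarithmic search costs.
- **A lower bound at almost every key.** In the same model, O(q⁻² log²(1/q)) times more segments make the fixed ε no larger than the competitor's error at all but a q fraction of the keys (Theorem 2). This is optimal up to the logarithms.
- **The role of localities.** For piece-wise i.i.d. gaps, it suffices in the same sense to change ε only where the distribution changes (Corollary 1.1). On arbitrary data with n keys, the advantage can reach order √(n/N) (Proposition 4).

## 2 Background

**ε-bounded Linear Approximation.** MET (Ferragina et al., 2020) draws a line of slope 1/μ through the first uncovered point and follows it until the error exceeds ε. Here μ and σ² denote the mean and variance of a gap. PGM uses the algorithm of O'Rourke (1981), which finds in linear time the fewest segments with maximum error at most ε. This optimality is the only property of PGM that we use. Segment-dependent error bounds also appear in compressed dictionaries (Boffa et al., 2022).

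**Analyses of Learned Indexes.** For a fixed finite-variance distribution and large ε, a MET segment covers about (μ/σ)²ε² keys (Ferragina et al., 2020). D. Chen et al. (2023) place its expected total error between constant multiples of (μ/σ)ε² and (μ/σ)²ε³. Qin et al. (2025) study segment lengths for i.i.d. keys. Y. Chen & Zhang (2026) give the limiting constant for the length of a PGM segment, assuming a finite third moment. These results describe particular algorithms at a given ε.

Zeighami & Shahabi (2024) prove worst-case lower bounds on model size. Croquevielle et al. (2026) treat general piece-wise predictors through the approximation error of the underlying key distribution. For linear segments on uniform keys that error is zero, and their average-case bound is void. Our theorems include uniform keys, whose gaps are i.i.d. exponential up to a common rescaling.

**Free-knot Approximation.** The closest mathematical precedent is Creutzig et al. (2007). For Brownian motion, they show that the best errors with N free knots have order N^(−1/2) in every L_p norm, including L₁ and L_∞. We borrow their idea of counting intervals on which any competitor must err. Aurzada & Dereich (2009) treat general Lévy processes, but measure size in bits.

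Our bounds hold at finite size and uniformly over all gap distributions. The exponents 2 and 3/2 do not appear in the Brownian limit, and we know of no earlier result that identifies them.

## 3 Limits of Varying ε

### 3.1 Problem Formulation and Motivation

The dataset consists of real keys $x_1<\dots<x_n$, and $x_j$ is stored at position $j$. An *index* $\mathbf S$ partitions the keys into consecutive segments $\mathcal D_i$ and gives each a line $S_i$. The *error* at $x_j\in\mathcal D_i$ is $e_j=|S_i(x_j)-j|$. Let $\epsilon_i$ be the largest error in $\mathcal D_i$. Any valid error bound for that segment is at least $\epsilon_i$.

A *loss* is a nondecreasing concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. It satisfies $\varphi(\alpha u)\ge\alpha\varphi(u)$ for $0\le\alpha\le1$. We measure an index by two averages over the stored keys:

$$\mathrm{Err}_\varphi(\mathbf S)=\frac1n\sum_j\varphi(e_j)\quad\le\quad \mathrm{Tol}_\varphi(\mathbf S)=\frac1n\sum_i|\mathcal D_i|\,\varphi(\epsilon_i).$$

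For $\varphi(u)=u$, these are the MAE and the mean error bound, written $\mathrm{MAE}$ and $\mathrm{Tol}$. For $\varphi(u)=\log(1+u)$, they model the costs of exponential search and binary search respectively.

The performance of a fixed ε is described by

$$\epsilon^*(R)=\min\{\max_j e_j:\ \mathbf S\text{ has at most }R\text{ segments}\}.$$

PGM uses at most $R$ segments exactly when $\epsilon\ge\epsilon^*(R)$. Requiring an integer $\epsilon>1$ adds at most 2. Constant lines on blocks of $\lceil n/R\rceil$ keys show that $\epsilon^*(R)\le n/R$.

We say that the data have *i.i.d. gaps* if the differences $G_j=x_{j+1}-x_j$ are independent copies of one positive random variable. Its distribution is arbitrary and may depend on $n$. When convenient, we continue the sequence beyond $x_n$.

### 3.2 Overall Framework

The statistics μ and σ need not exist. Even when they do, they do not determine the achievable error (Section 4.1). We use a different scale. Put $X_j=G_1+\dots+G_j$, and for an integer $m\ge1$ let

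$$h_m=\inf\Big\{h\ge0:\ \Pr\big(\max_{j\le m}|aX_j-j|\le h\big)\ge\tfrac12\ \text{ for some slope }a\Big\}.\tag{1}$$

This scale gives both an upper and a lower bound. The best slope cuts the data into *runs* of error at most $h_m$ and typical length of order $m$. Conversely, every slope is likely to err by $h_m$ within $m$ keys. We deduce that an index with far fewer than $n/m$ segments errs by at least $h_m$ at most keys.

This comparison loses a constant factor in size. To reduce the factor to $1+\delta$, we start from the competitor's own segments and move their endpoints to the ends of runs.

### 3.3 Prediction Error Lower Bounds

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that the gaps are i.i.d. Let $1\le\Delta\le N\le n$ be integers and $\delta=\Delta/N$. With probability at least $1-5e^{-\Delta/48}$, every index $\mathbf S$ with at most $N$ segments and every loss $\varphi$ satisfy*

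$$\varphi\big(\epsilon^*(N+\Delta)\big)\le C\min\big\{\delta^{-2}\,\mathrm{Err}_\varphi(\mathbf S),\ \ \delta^{-3/2}\,\mathrm{Tol}_\varphi(\mathbf S)\big\}.$$

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Suppose that the gaps are i.i.d. Let $N\le n$ and $K$ be positive integers, let $0<q\le1/2$, and assume*

$$\lambda:=\frac{c\,q\sqrt K}{\ln(1/q)}\ge1.$$

*With probability at least $1-2e^{-qN/24}$, every index with at most $N$ segments has $e_j\ge\lambda\,\epsilon^*(KN)$ at all but at most $qn$ keys.*

In both theorems the index may be chosen after seeing all the data. We outline the proofs here and give them in Appx. A and B.

• **Time spent near a line.** For a fixed line, the signed error is a random walk. Among $J$ keys, it is at most $h_m$ in absolute value at only $O(\sqrt{mJ})$ keys, provided $h_m>0$. To cover lines chosen from the data, we approximate such a line using two of its accurate keys and test the approximation on later keys. This yields Theorem 2.

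• **The exponent 2.** A line that is accurate on a fair share of a long run is accurate on the whole run. Roughly speaking, the competitor can therefore save a segment only by giving up a run. With $L=n/N$, the shortest $\delta N$ runs typically have length $\Omega(\delta L)$. Giving them up affects $\Omega(\delta^2n)$ keys.

• **The exponent 3/2.** For $\mathrm{Tol}_\varphi$, a whole segment pays for its largest error. A saving then requires giving up two adjacent runs. The shortest $\delta N$ adjacent pairs typically have length $\Omega(\sqrt\delta L)$, which affects $\Omega(\delta^{3/2}n)$ keys.

### 3.4 Consequences for the ε-Learner

**One Locality.** Take $q=1/2$ in Theorem 2. For all sufficiently large $K$, it gives $\epsilon^*(KN)=O(K^{-1/2})\,\mathrm{MAE}(\mathbf S)$ with high probability. Thus, on i.i.d. gaps, no learner saves more than a universal constant factor in size at equal MAE, however far it looks ahead.

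**Several Localities.** D. Chen et al. motivate their method by data whose distribution changes along the array. The next result limits what can be gained beyond adapting to those changes.

**Corollary 1.1.** *Let $n\ge2$ and $0<\delta\le1$. Suppose that the data consist of $B$ consecutive localities of fixed sizes $n_1,\dots,n_B$, each with i.i.d. gaps from its own distribution. With probability at least $1-1/n$, the following holds for every $N$ and every index $\mathbf S$ with $N$ segments. There are bounds $\epsilon^{(1)},\dots,\epsilon^{(B)}$ for which PGM, run on each locality, uses at most $(1+\delta)N+O(B\delta^{-1}\log n)$ segments in total, and every loss satisfies*

$$\sum_b\frac{n_b}{n}\varphi(\epsilon^{(b)})\le C\min\big\{\delta^{-2}\,\mathrm{Err}_\varphi(\mathbf S),\ \delta^{-3/2}\,\mathrm{Tol}_\varphi(\mathbf S)\big\}.$$

## 4 Examples

### 4.1 Settings

Fix $0<\delta\le1/36$ and an odd integer $H\ge3$, and put $p=\delta/H^2$. In the *staircase distribution*, a gap equals $1+H$ with probability $p$ and equals 1 otherwise. A *stair* is a maximal sequence of keys separated by unit gaps.

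Here $\sigma/\mu\le\sqrt\delta$, while the relevant error bounds have order $H$. For large $H$, the example therefore meets the condition $\epsilon\gg\sigma/\mu$ of D. Chen et al. Yet one segment per stair gives zero error, although stairs have mean length $1/p$.

### 4.2 Overall Index Performance

**Theorem 3.** *Fix a staircase distribution and an integer $K\ge1$. Almost surely, the following hold for all large $n$ and all losses $\varphi$. In each part, $N$ is the number of segments of $\mathbf S$ and grows linearly in $n$.*

*(a) Some index has $\mathrm{Err}_\varphi(\mathbf S)\le78\,\delta^2\,\varphi(\epsilon^*(N+\lceil\delta N\rceil))$.*

*(b) Some index has $\mathrm{Tol}_\varphi(\mathbf S)\le165\,\delta^{3/2}\,\varphi(\epsilon^*(N+\lceil\delta N\rceil))$.*

*(c) Some index has maximum error at most $12\sqrt K\,\epsilon^*(KN)$. A vertical shift of it has error below $\epsilon^*(KN)$ at $n/(13\sqrt K)$ keys or more.*

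*All three values of $\epsilon^*$ exceed $H/3$. Up to a universal factor, (a) and (b) remain true when $\varphi(\epsilon^*(\cdot))$ is replaced by $\mathrm{Err}_\varphi$ of any PGM index with a fixed integer $\epsilon$ and at most $N+\lceil\delta N\rceil$ segments.*

Thus both exponents in Theorem 1 are optimal for every nonzero loss. In Theorem 2, the factor $\sqrt K$ is optimal, and $K=\Omega(q^{-2})$ is necessary for $\lambda=1$.

The indexes in (a) and (b) come from a simple dynamic ε. They follow the MET rule with slope 1, and look ahead to decide whether to cover one stair or two. The proof is in Appx. C.

### 4.3 Case Study: Arbitrary Data

Without a distributional assumption, only a square-root guarantee survives. Its upper bound is a discrete form of the classical inequality between Kolmogorov and Wasserstein distances for a bounded density.

**Proposition 4.** *On every dataset, every index with at most $N$ segments satisfies*

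$$\epsilon^*(5N)\le2\left\lceil\sqrt{\mathrm{MAE}(\mathbf S)\,n/N}\right\rceil.$$

*Conversely, for all positive integers $R,s$ and all $n\ge(R+1)(s+1)$, there is a dataset with $\epsilon^*(R)>s/8$ on which a two-segment index has $\mathrm{Tol}(\mathbf S)\le2Rs^2/n$.*

For $s\ge2$ and $n=2Rs^2$, the two-segment index has mean error bound at most 1. A fixed ε with $R$ segments must instead be $\Omega(\sqrt{n/R})$. The dataset has just two localities (Appx. D).

## 5 Conclusions

For i.i.d. gaps, the largest advantage over a fixed ε with a δ fraction of extra segments has order δ⁻² in mean error and δ^(−3/2) in mean error bound. For fixed δ and many segments, an unbounded advantage therefore requires dependence or a changing distribution.

The constants in our proofs are far too large to limit the percentage gains measured in practice. Finding realistic constants remains open, as does removing the logarithm from Theorem 2.

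# Appendix

- Sec. A: the **scale $h_m$** and the proof of Theorem 2.
- Sec. B: **moving segment endpoints**, and the proofs of Theorem 1 and Corollary 1.1.
- Sec. C: the **staircase examples** of Theorem 3.
- Sec. D: the proof of Proposition 4 for **arbitrary data**.

We use the following Chernoff bound. A sum of independent indicators with mean at most $u$ reaches $2u$ with probability at most $e^{-u/3}$.

## A Proof of Theorem 2

Write $M(a)=\max_{j\le m}|aX_j-j|$. We need three properties of (1).

1. $h_m\le m$, by taking $a=0$.
2. Every slope satisfies $\Pr(M(a)\ge h_m)\ge1/2$, because $\Pr(M(a)\le h)<1/2$ for all $h<h_m$.
3. Some slope $a_m$ satisfies $\Pr(M(a_m)\le h_m)\ge1/2$.

For the third property, choose slopes $a^{(i)}$ with $\Pr(M(a^{(i)})\le h_m+1/i)\ge1/2$. They are bounded because $G_1>0$. Pass to a subsequence converging to some $a_m$. With probability at least $1/2$, infinitely many of the corresponding events occur, and then $M(a_m)\le h_m$ by continuity.

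### A.1 A Fixed Line

The next proof uses two classical devices: Poissonization for concentration functions (see Le Cam, 1965), and iteration of an occupation bound (Khas'minskii, 1959).

**Lemma 1.** *Let $W$ be a real random walk from 0 with i.i.d. steps. Suppose that $\Pr(\max_{j\le m}|W_j|\ge h)\ge1/2$ for some $h>0$. For $s\ge h$, $z\in\mathbb R$ and an integer $J\ge1$, let $V=\#\{0\le j<J:|W_j-z|\le s\}$. Then, for all $u>0$,*

$$\Pr(V\ge u)\le2\exp\Big(-\frac{uh}{1100\,s\sqrt{mJ}}\Big).$$

*Proof.* Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $j>\tau_i$ with $|W_j-W_{\tau_i}|\ge h/2$. If $\tau_1>km$, then none of the first $k$ stretches of $m$ steps contains a displacement of $h$. This has probability at most $2^{-k}$, so $\mathbb E\tau_1\le2m$.

The walk $U_i=W_{\tau_i}$ has i.i.d. steps of absolute value at least $h/2$. By reflection, assume that a step is positive with probability at least $1/2$.

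Let $\Pi$ be an independent Poisson process of rate 1, and let $I$ be an interval of length at most $3s$. In $U_{\Pi(t)}$, the positive and negative steps form independent compound Poisson sums. Condition on the negative sum and on the infinite sequence of positive step sizes. At most $6s/h+1\le7s/h$ values of the number of positive steps then put $U_{\Pi(t)}$ in $I$. A Poisson variable of mean $v$ has all point probabilities at most $v^{-1/2}$. Hence

$$\Pr(U_{\Pi(t)}\in I)\le10(s/h)\,t^{-1/2}.$$

For integers $0\le i<k$, we have $\int_0^\infty e^{-t/k}\Pr(\Pi(t)=i)\,dt=(1+1/k)^{-i-1}\ge1/e$. Therefore

$$\sum_{i<k}\Pr(U_i\in I)\le10e\,(s/h)\sqrt{\pi k}\le50(s/h)\sqrt k.\tag{2}$$

Put $\nu=\#\{i\ge0:\tau_i<J\}$ and $\ell=\mathbb E\min(\tau_1,J)\le\min(2m,J)$. We have $\sum_{i<\nu}\min(\tau_{i+1}-\tau_i,J)\le2J$, and taking expectations gives $\ell\,\mathbb E\nu\le2J$. With $k=\lceil2J/\ell\rceil\le3J/\ell$, it follows that

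$$\sum_{b\ge0}\Pr(\tau_{bk}<J)=\mathbb E\lceil\nu/k\rceil\le2.$$

Applying (2) after each time $\tau_{bk}$ gives $\sum_i\Pr(\tau_i<J,\ U_i\in I)\le100(s/h)\sqrt k$.

A visit counted by $V$ during $[\tau_i,\tau_{i+1})$ requires $\tau_i<J$ and $|U_i-z|\le s+h/2$. Given the past at $\tau_i$, the expected number of such visits is at most $\ell$. Thus, for every $z$,

$$\mathbb EV\le100(s/h)\,\ell\sqrt{3J/\ell}\le A:=250(s/h)\sqrt{mJ}.$$

Let $u_0=\lceil2A\rceil\le3A$. From any starting point, the probability of $u_0$ or more visits is at most $1/2$. The strong Markov property gives $\Pr(V\ge u)\le2^{-\lfloor u/u_0\rfloor}\le2\cdot2^{-u/(3A)}$, which implies the claim. □

### A.2 Lines Chosen from the Data

Set $c_1=2\cdot10^{-7}$, and take $c=c_1/64$ in Theorem 2.

**Lemma 2.** *Let $s\ge h_m>0$ and $0<f\le1/2$. Suppose that*

$$\beta:=\frac{s}{h_m}\sqrt{\frac mJ}\le\frac{c_1f}{\ln(1/f)}.$$

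*Call a fixed block of $J$ consecutive keys easy if some line has error at most $s$ at more than $fJ$ of them. The block is easy with probability at most $f$.*

*Proof.* Since $\beta\le1$, we have $J\ge m\ge h_m$, and so $\beta J\ge\max(s,1)$. The hypothesis then gives $fJ\ge32\max(s,1)$. Hence $g=\lfloor fJ/4\rfloor$ satisfies $g\ge fJ/8\ge4s$.

A *test* consists of positions $i<k$ in the block and a multiple $y$ of $fs$ in $[-2s,2s]$. There are at most $5J^2/f$ tests. A test *succeeds* if the line through $(x_i,i)$ and $(x_k,k+y)$ has error at most $34s$ at $g$ or more keys of the block after $x_k$.

Given the keys up to $x_k$, this line is fixed, and its later signed errors form a random walk. By property 2 and Lemma 1, each test succeeds with probability at most

$$2\exp\Big(-\frac{g}{37400\,\beta J}\Big)\le2\exp\Big(-\frac{f}{3\cdot10^5\,\beta}\Big)\le2f^{14}.$$

Suppose that the block is easy, as witnessed by a line of slope $a$. Take $4g$ of its accurate keys and split them, in order, into four groups of size $g$. Choose any $i$ in the first group and $k$ in the third. Then

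$$a(x_k-x_i)=k-i+y_0\ge g-2s\ge fJ/16\qquad\text{for some }|y_0|\le2s.$$

For $j$ in the fourth group, $|a(x_j-x_i)-(j-i)|\le2s$. Consequently

$$\frac{x_j-x_i}{x_k-x_i}\le\frac{J+2s}{fJ/16}\le\frac{32}f.$$

The line through $(x_i,i)$ and $(x_k,k+y_0)$ has error at most $2s$ at $x_j$. Round $y_0$ toward zero to a multiple $y$ of $fs$. This moves the prediction at $x_j$ by at most $32s$, so the test $(i,k,y)$ succeeds.

An easy block therefore has at least $g^2$ successful tests. By Markov's inequality, its probability is at most $(5J^2/f)\cdot2f^{14}/g^2\le640f^{11}\le f$. □

**Lemma 3.** *Under the hypotheses of Theorem 2, suppose that $m=\lfloor4n/(KN)\rfloor\ge1$. With probability at least $1-e^{-qN/24}$, every index with at most $N$ segments has $e_j\ge\lambda h_m$ at all but at most $qn$ keys.*

*Proof.* We may assume $h_m>0$. Cover the data by $N$ disjoint blocks of $J=\lceil n/N\rceil$ keys, so that $NJ\le2n$. Put $f=q/8$ and $s=\lambda h_m$. Since $m/J\le4/K$ and $\ln(1/f)\le4\ln(1/q)$, Lemma 2 applies.

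Whether a block is easy depends only on its own gaps. Hence at most $2fN$ blocks are easy, except with probability $e^{-fN/3}$.

Any index with at most $N$ segments cuts the blocks into at most $2N$ parts. A part of a block that is not easy contains at most $fJ$ keys of error at most $s$. The total number of such keys is therefore at most $2N\cdot fJ+2fN\cdot J\le qn$. □

### A.3 Runs

Put $Z_j=a_mx_j-j$. From left to right, cut the keys into maximal *runs* of at most $m+1$ keys on which $\max Z-\min Z\le2h_m$. Each run has a line of slope $a_m$ with error at most $h_m$.

The length $T$ of a run is a stopping time for the gaps following its first key, and the next run starts exactly $T$ gaps later. The run lengths are therefore i.i.d.

**Lemma 4.** *For all $w>0$, $\Pr(T\le w)\le2w/m$. If $R(m+1)\ge4n$, then the first $R$ runs cover the data except with probability $e^{-R/8}$.*

*Proof.* By property 3, $\Pr(T=m+1)\ge1/2$. Let $w$ be an integer with $1\le w\le m$. If $T=m+1$, then $Z$ has range at most $2h_m$ on each of $\lfloor m/w\rfloor$ disjoint stretches of $w$ gaps. Thus

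$$\tfrac12\le\Pr(T>w)^{\lfloor m/w\rfloor},\qquad\text{so}\qquad\Pr(T\le w)\le\frac{\ln2}{\lfloor m/w\rfloor}\le\frac{2w}m.$$

Other values of $w$ follow by rounding down or are trivial. By Hoeffding's inequality, at least $R/4$ of the first $R$ runs have length $m+1$, except with probability $e^{-R/8}$. □

*Proof of Theorem 2.* Let $m=\lfloor4n/(KN)\rfloor$. If $m=0$, then $KN>n$ and $\epsilon^*(KN)=0$. Otherwise Lemma 4 gives $\epsilon^*(KN)\le h_m$ except with probability $e^{-KN/8}\le e^{-qN/24}$. Combine this with Lemma 3. □

## B Proof of Theorem 1

### B.1 Moving Segment Endpoints

The following lemma is deterministic.

**Lemma 5.** *Suppose that the keys are partitioned into runs, each having a line of error at most $h$. Let $t\ge h$ and $w\ge32h+8$. Let $\mathbf S$ have at most $N$ segments, and mark some keys so that every unmarked key has error at most $t$.*

*Call a run regular if it has more than $w$ keys, of which at most a quarter are marked. Let $I_1$ count the irregular runs, and let $I_2$ count the adjacent pairs of irregular runs. Then:*

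*(i) $\epsilon^*(N+2I_1)\le33t$.*

*(ii) If each segment of $\mathbf S$ is wholly marked or wholly unmarked, then $\epsilon^*(N+I_2)\le33t$.*

*Proof.* Consider a regular run of $r$ keys that meets at most two segments. One of these segments contains at least $r/2$ of its keys, and hence at least $r/4$ unmarked ones. We claim that the line $S$ of this segment has error at most $33t$ on the whole run.

Let $i<k$ be the first and last positions of these unmarked keys. Then $k-i\ge r/4-1\ge r/8+4h$. If $\Lambda$ is the run's own line, it follows that $\Lambda(x_k)-\Lambda(x_i)\ge r/8+2h$. Any two values of $\Lambda$ on the run differ by at most $r+2h$. Every key $x_j$ of the run therefore satisfies

$$|x_j-x_i|,\ |x_j-x_k|\le8(x_k-x_i).$$

The affine function $S-\Lambda$ is at most $2t$ in absolute value at $x_i$ and $x_k$. By the two-point interpolation formula, it is at most $32t$ in absolute value at $x_j$. Adding the error of $\Lambda$ proves the claim.

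Now label each key by its segment. A *cut* is a change of label between consecutive keys, or one of the two ends of the data. The number of segments is one less than the number of cuts. Process the regular runs one at a time.

- If the run has at least two interior cuts, give it a new label and its own line. This removes at least two cuts and creates at most two.
- If it has one interior cut, extend the label from the claim across the run. This removes one cut and creates at most one.
- If it has no interior cut, leave it unchanged.

The number of segments has not increased, and all regular runs now have error at most $33t$.

For (i), give each irregular run a new label and its own line. Each adds at most two cuts.

For (ii), observe that no regular run now carries the label of a marked segment. Consider a maximal group of $g$ consecutive irregular runs. If it has no marked key, leave it unchanged.

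Otherwise, it contains a marked label that occurs neither immediately before nor immediately after the group. So there are already at least two cuts inside the group or at its ends. Give each of its runs a new label and its own line. This leaves $g+1$ cuts there, an increase of at most $g-1$. Summing over the groups gives at most $I_2$. □

### B.2 Counting Short Runs

*Proof of Theorem 1.* We may assume $\Delta\ge8$, since otherwise the probability bound is void. Let $K_0$ be the least integer for which $\lambda\ge1$ in Theorem 2 with $q=1/2$. Put

$$L=\frac nN,\qquad m=\Big\lfloor\frac{4L}{K_0}\Big\rfloor,\qquad w_\gamma=\frac{\delta^\gamma L}{16K_0^2}\quad\text{for }\gamma\in\{1,\tfrac12\}.$$

**The good event.** If $m\ge1$, form the runs of Section A.3, write $h=h_m$, and require the following.

1. The first $K_0N$ runs cover the data.
2. Every index with at most $N$ segments has error at least $h$ at half or more of the keys.
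3. Among the first $K_0N$ runs, at most $\Delta/8$ have length at most $w_1$.
4. Among these runs, at most $\Delta/4$ adjacent pairs have both lengths at most $w_{1/2}$.

By Lemmas 4 and 3, each of the first two requirements fails with probability at most $e^{-N/48}$.

Since $m\ge2L/K_0$, Lemma 4 gives $\Pr(T\le w_\gamma)\le\delta^\gamma/(16K_0)$. The counts in requirements 3 and 4 therefore have means at most $\Delta/16$. Split the pairs by the parity of their first run, so that each class consists of independent pairs. Three applications of the Chernoff bound show that all four requirements hold with probability at least $1-5e^{-\Delta/48}$.

If $m=0$, then $w_\gamma<16$. Only Case 1 below arises, and it needs no event.

**Marking.** Fix $\mathbf S$ and $\varphi$. Let $\epsilon=\epsilon^*(N+\Delta)\le L$, which we may assume is positive, and put $t=\epsilon/64$. We treat both bounds together.

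- For $\gamma=1$, mark the keys with $e_j>t$, and let $\mathrm{Cost}=\mathrm{Err}_\varphi(\mathbf S)$.
- For $\gamma=1/2$, mark all keys of segments with $\epsilon_i>t$, and let $\mathrm{Cost}=\mathrm{Tol}_\varphi(\mathbf S)$.

Write $w=w_\gamma$, and let $Q$ be the number of marked keys. Our goal is

$$\mathrm{Cost}\ge\frac{\delta^{1+\gamma}\varphi(\epsilon)}{2^{15}K_0^2}.\tag{3}$$

Concavity gives $\mathrm{Cost}\ge Q\varphi(\epsilon)/(64n)$. Hence (3) follows whenever $Q\ge\Delta w/32$.

**Case 1: $w<16$.** Give each marked key its own segment. The result has at most $N+2Q$ segments and error at most $t<\epsilon$. Therefore $2Q>\Delta$, and $Q\ge\Delta w/32$.

**Case 2: $w\ge16$ and $h>\min(\epsilon,w)/64$.** Since $\epsilon\le L$, we have $h\ge\delta^\gamma\epsilon/(2^{10}K_0^2)$. Requirement 2 gives

$$\mathrm{Cost}\ge\varphi(h)/2\ge\delta^\gamma\varphi(\epsilon)/(2^{11}K_0^2),$$

which implies (3).

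**Case 3: $w\ge16$ and $h\le\min(\epsilon,w)/64$.** Now $h\le t$ and $32h+8\le w$, so Lemma 5 applies to the runs, with the last one truncated at $x_n$. Truncation adds at most one to each count in requirements 3 and 4.

An irregular run with more than $w$ keys has more than $w/4$ marked keys. There are thus at most $4Q/w$ such runs. Since $33t<\epsilon$, the segment budget in Lemma 5 must exceed $N+\Delta$. Hence

$$\frac\Delta2<I_1\le\frac\Delta8+1+\frac{4Q}w\quad(\gamma=1),\qquad\quad\Delta<I_2\le\frac\Delta4+1+\frac{8Q}w\quad(\gamma=\tfrac12).$$

As $\Delta\ge8$, either inequality gives $Q>\Delta w/16$.

This proves (3), and the theorem follows with $C=2^{15}K_0^2$. □

*Proof of Corollary 1.1.* Let $N_0=\lceil48\delta^{-1}\ln(5n^2)\rceil$. Apply Theorem 1 to every locality $b$ and every integer $N'\in[N_0,n_b]$, with $\Delta=\lceil\delta N'\rceil$. There are at most $n$ applications, and each fails with probability at most $n^{-2}$.

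Suppose that $\mathbf S$ has $N_b$ segments meeting locality $b$. Then $\sum_bN_b\le N+B$. Put $N'_b=\max(N_b,N_0)$, and let $\epsilon^{(b)}$ be the value of $\epsilon^*(N'_b+\lceil\delta N'_b\rceil)$ for that locality. This is zero if $N'_b>n_b$.

The total number of segments is at most $(1+\delta)(N+B+BN_0)+B$. Restricting $\mathbf S$ to a locality increases neither errors nor segment maxima. Summing the bounds of Theorem 1 with weights $n_b/n$ completes the proof. □

## C Proof of Theorem 3

Stair lengths are i.i.d., with $\Pr(\text{length}>w)=(1-p)^w$ for integers $w\ge0$. There are $(1+o(1))pn$ stairs. This count and those below hold almost surely, by the strong law of large numbers.

**Fixed ε.** Let $x_j$ end a stair with more than $H^2$ keys. Suppose that a line of slope $a$ has error at most $(H-1)/2$ at positions $j-H^2$, $j$ and $j+1$. Then

$$aH^2\ge H^2-H+1\qquad\text{and}\qquad a(H+1)\le H.$$

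These are incompatible, since $(H^2-H+1)(H+1)=H^3+1$. At this error bound, each such stair therefore forces a cut inside it or immediately after it, and these cuts are distinct. The proportion of such stairs tends to $(1-p)^{H^2}\ge1-\delta$. Hence, for every fixed $r\in(0,1-\delta)$ and all large $n$,

$$\epsilon^*(\lfloor rpn\rfloor)>(H-1)/2\ge H/3.\tag{4}$$

**Merging stairs.** Start with one exact segment per stair, and group the stairs into disjoint consecutive pairs. To *merge* a pair, extend the line of its first stair over its second. This saves one segment and gives error exactly $H$ on the second stair.

For an integer $w$, call a stair *short* if it has at most $w$ keys. This has probability $\theta=1-(1-p)^w$. Increasing $w$ by one increases $\theta$ by at most $p\le\delta$. If $\theta\le1/2$, then $pw\le-\ln(1-\theta)\le2\theta$.

For (a), choose $w$ with $\theta\in[4\delta,5\delta]$, and merge the pairs whose second stair is short. There are $(\theta/2+o(1))pn$ of them. The fraction of keys with nonzero error is at most $\theta^2+o(1)\le26\delta^2$. Hence $\mathrm{Err}_\varphi(\mathbf S)\le26\delta^2\varphi(H)$.

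For (b), choose $w$ with $\theta\in[2\sqrt\delta,3\sqrt\delta]$, and merge the pairs in which both stairs are short. There are $(\theta^2/2+o(1))pn$ of them. They contain a fraction at most $2\theta^3+o(1)\le55\delta^{3/2}$ of the keys. Hence $\mathrm{Tol}_\varphi(\mathbf S)\le55\delta^{3/2}\varphi(H)$.

In both constructions, $N\le(1-2\delta+o(1))pn$. Since $(1+\delta)(1-2\delta)<1-\delta$, inequality (4) applies to the budget $N+\lceil\delta N\rceil$. Parts (a) and (b) follow from $\varphi(H)\le3\varphi(H/3)$.

**The realized error of PGM.** By (4), an integer ε that meets this budget is at least $(H+1)/2$. Any two consecutive stairs fit one line with error $H/2$. Thus PGM uses at most $(1/2+o(1))pn$ segments.

Apply Theorem 1 with $\lfloor0.6pn\rfloor$ segments and $\Delta=\lfloor0.3pn\rfloor$. By the Borel–Cantelli lemma and (4), every such PGM index has $\mathrm{Err}_\varphi\ge\varphi(H/3)/(5C)$ for all large $n$. This proves the final assertion of the theorem.

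**Part (c).** Run MET with $\epsilon=4H\sqrt K$, and let $m=\lceil3K/p\rceil\le4K/p$. The signed error is a centered random walk whose step variance is positive and at most $pH^2$. By Kolmogorov's maximal inequality, it leaves $[-\epsilon,\epsilon]$ within $m$ steps with probability at most $1/4$.

The segment lengths are i.i.d., with a finite mean of at least $3m/4\ge9K/(4p)$. Hence $KN\le pn/2$ for large $n$. Inequality (4) gives $\epsilon^*(KN)>H/3$, so $\epsilon\le12\sqrt K\,\epsilon^*(KN)$.

Finally, cover $[-\epsilon,\epsilon]$ by at most $13\sqrt K$ intervals of length $2H/3$. One of them contains the signed errors of at least $n/(13\sqrt K)$ keys. Subtracting its midpoint from all lines makes those errors at most $H/3$. □

## D Proof of Proposition 4

**Upper bound.** Let $E=n\cdot\mathrm{MAE}(\mathbf S)$. We may assume $E>0$, and put $s=\lceil\sqrt{E/N}\rceil$. Write $r_j$ for the prediction at $x_j$ minus $j$.

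On a segment of negative slope, $|r_i|+|r_j|\ge|i-j|$. Pairing positions from the outside inward shows that the best constant line has no larger total error. We may therefore assume that all slopes are nonnegative. Then $r_{j+1}\ge r_j-1$ within each segment.

Replace the line of every segment with at most $2s$ keys by its best constant. In each longer segment, give the first $s$ keys and the last $s$ keys their own best constant lines. This leaves at most $3N$ segments, and the modified keys have error at most $s$.

Among the unmodified positions with $|r_j|>2s$, choose a maximal set whose pairwise distances are at least $2s$. If $r_j>2s$, then the original errors at $j,\dots,j+s-1$ all exceed $s$. If $r_j<-2s$, the same holds at $j-s+1,\dots,j$. These stretches are disjoint, so at most $E/s^2\le N$ positions are chosen.

For each chosen $j$, predict the constant $j$ at all positions at distance less than $2s$ from it. Each such step adds at most two segments. By maximality, all errors are now at most $2s$, and there are at most $5N$ segments.

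**Lower bound.** Begin with $R+1$ stairs of $s+1$ keys each, separated by gaps of $1+s$. Space the remaining keys evenly.

Suppose that a line of slope $a$ has error at most $s/8$ on one of the first $R$ stairs and on the next key. Then $a\ge3/4$ and $a(1+s)\le1+s/4$, which is impossible for $s\ge1$. These stairs force $R$ distinct interior cuts, so $\epsilon^*(R)>s/8$.

On the other hand, the line of slope $(s+1)/(2s+1)$ through $(x_1,1)$ has error at most $s/2$ on all the stairs. A second line fits the remaining keys exactly. This index satisfies $n\cdot\mathrm{Tol}(\mathbf S)\le(R+1)(s+1)s/2\le2Rs^2$. □
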